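\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rar}{\rightarrow}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\Less}{\mathit{Less}}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{Unfold or Guess:\\ The Cost of Tightness for Positive Connectivity Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logic program can be made tight by unfolding its recursion or by guessing the order in which atoms are derived. For $s$--$t$ connectivity in graphs with $N$ vertices, the first method gives size $O(N^3)$, and the second guesses $O(N\log N)$ atoms. We show that one of these costs must be paid almost in full if all atoms except the guessed ones occur in bodies only positively. For every $\varepsilon>0$ and all large~$N$, a program of this kind that describes connectivity by its supported or pointwise stable models has size above $N^{3-\varepsilon}$ or guesses more than $N^{1-\varepsilon}$ atoms. The same alternative holds for clausal encodings, with no restriction on polarity, if unit propagation must detect every disconnecting set of missing edges once the guessed atoms are assigned.
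\end{abstract}

\section{Introduction}

This note is about the cost of removing positive dependencies from a logic program. Fages~\cite{fag94} proved that the completion~\cite{cla78} of a program captures its stable models if the program is \emph{tight}, which for a finite program means that its positive dependency graph is acyclic. Fandinno and Lifschitz~\cite{fan22} showed that only \emph{strictly positive} occurrences of atoms need to contribute edges to that graph, and that the same is true for the relationship between stable and pointwise stable models. A tight program may thus contain a good deal of recursion, through occurrences that are positive but not strictly positive. How much can be saved by this freedom, or by any further refinement of the graph?

The standard example of a program that is not tight is
\begin{equation}\label{std}
\begin{array}{l}
r_s,\\
r_u\land e_{uv}\rar r_v\qquad(u\neq v).
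\end{array}
\end{equation}
Given the edges $e_{uv}$ of a graph as facts, it derives $r_t$ exactly when there is a path from~$s$ to~$t$. For graphs with about $N$ vertices its size is $O(N^2)$. There are two well-known ways to make it tight. We can \emph{unfold} it, by making a copy of the rules for every step of the derivation (see, for instance,~\cite{deu14}). This multiplies the size by~$N$. Or we can \emph{guess} the order of the derivation and check the guess \cite{ben94,jan06,nie08}. This keeps the program small, but leaves about $N\log N$ bits for the solver to find.

One might expect a useful compromise, in which guessing, say, $\sqrt N$ bits saves a polynomial factor in size. The known lower bounds do not exclude it. They concern
\begin{enumerate}
\item[(i)] translations without auxiliary atoms, under a complexity assumption~\cite{lif06};
\item[(ii)] translations that are modular~\cite{jan06} or, under a complexity assumption, keep treewidth small~\cite{hec23};
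\item[(iii)] the depth of monotone circuits and the size of monotone formulas, for connectivity~\cite{kar90} and for other Datalog queries~\cite{fan25}.
\end{enumerate}

We prove that there is no such compromise for programs in which all atoms except the guessed ones occur in bodies only positively. With up to $N^{1-\varepsilon}$ guessed atoms, the size has to remain above $N^{3-\varepsilon}$. The bound is unconditional and allows arbitrary auxiliary atoms. It follows from the \emph{conclusions} of the two theorems in~\cite{fan22}, so it applies to every definition of a dependency graph for which one of those theorems holds.

This result is stated in Section~\ref{ssec:prog}, and its counterpart for clausal encodings in Section~\ref{ssec:cnf}. Both follow from a counting theorem, stated in Section~\ref{ssec:count}: with the guess fixed, a small program can handle only an exponentially small fraction of long paths. The proofs are in Section~\ref{sec:proofs}.

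\section{Review: Supported and Pointwise Stable Models}\label{sec:review}

Formulas are formed from atoms and $\bot$ by $\land$, $\lor$ and $\rar$. We write $\neg F$ for $F\rar\bot$. A \emph{rule} is a formula $\Body\rar A$ whose \emph{head}~$A$ is an atom, and a \emph{fact}~$A$ is understood as the rule $\neg\bot\rar A$. A \emph{program} is a finite set of rules. Its \emph{size} is the total number of occurrences of atoms, $\bot$ and connectives in it.

An interpretation is identified with the set of atoms that it makes true. To form the reduct $T^I$ of a program~$T$, we put $\bot$ in place of all maximal subformulas that are false in~$I$ \cite{fer05}. A model $I$ of~$T$ is
\begin{itemize}
\item \emph{stable} if no proper subset of $I$ satisfies $T^I$;
\item \emph{pointwise stable} if no set $I\setminus\{A\}$ with $A\in I$ satisfies $T^I$ \cite{fer11,fan22};
\item \emph{supported} if every atom in $I$ is the head of a rule whose body is true in~$I$.
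\end{itemize}

Reducts can be described by three-valued truth tables \cite{pea97,fer05}. For $J\subseteq I$, give a formula~$F$ the value~1 if $J$ satisfies~$F^I$, the value~0 if $I$ does not satisfy~$F$, and the value~$\half$ otherwise. Then atoms have the value 1 in~$J$, the value $\half$ in $I\setminus J$, and the value 0 outside~$I$. Conjunction is the minimum and disjunction is the maximum. An implication has the value~1 if the value of its antecedent is at most that of its consequent, and otherwise it has the value of its consequent. Hence, for any model~$I$ of a program~$T$ and any $A\in I$,
\begin{equation}\label{pw}
\parbox{0.84\textwidth}{$I\setminus\{A\}$ does not satisfy $T^I$ iff the body of some rule with the head~$A$ has the value~1 for $J=I\setminus\{A\}$.}
\end{equation}
In particular, pointwise stable models are supported. Stable models are clearly pointwise stable.

An occurrence of a subformula in a formula is \emph{positive} if it lies in the antecedents of an even number of implications, and \emph{strictly positive} if that number is~0. The graph $G^{sp}(T)$ has an edge from the head of each rule of~$T$ to each atom that occurs strictly positively in its body. If $G^{sp}(T)$ is acyclic then all supported models of~$T$ are stable \cite[Theorem~1]{fan22}, so that the three kinds of models coincide.

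\section{Two Ways Out of a Loop}\label{sec:two}

Fix a set $V$ of $N$ vertices and two more vertices $s,t$. With every pair of distinct vertices $u,v$ we associate an \emph{input atom} $e_{uv}$, identical to~$e_{vu}$. A \emph{graph} is a set of input atoms, which we treat also as a set of facts. We say that a program~$T$ with a designated atom $\goal$ \emph{describes connectivity by its stable models} if, for every graph~$X$,
\begin{center}
$X$ connects $s$ to $t$ \quad iff\quad $\goal$ belongs to some stable model of $T\cup X$.
\end{center}
The definitions for supported and for pointwise stable models are analogous.

Program~(\ref{std}), with $r_t$ as $\goal$, describes connectivity by its stable models, but not by the models of the other two kinds. For instance, if $X=\{e_{ut}\}$ with $u\in V$ then $\{e_{ut},r_s,r_u,r_t\}$ is pointwise stable.

Unfolding turns (\ref{std}) into the program
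\begin{equation}\label{unfold}
\begin{array}{l}
r_s^0,\\
r_v^i\rar r_v^{i+1},\\
r_u^i\land e_{uv}\rar r_v^{i+1}\qquad(0\le i\le N),
\end{array}
\end{equation}
with $r_t^{N+1}$ as $\goal$. Its size is $O(N^3)$.

For the second method, give every vertex $\lceil\log_2(N+2)\rceil$ new atoms, the bits of its rank. The condition that $u$ has a smaller rank than~$v$ can be expressed by a formula $\Less_{uv}$ of size $O(\log N)$. Consider the program
\begin{equation}\label{rank}
\begin{array}{l}
\neg\neg x\rar x\qquad\text{for every bit }x,\\
r_s,\\
\neg\neg r_u\land e_{uv}\land\Less_{uv}\rar r_v,
\end{array}
\end{equation}
with $r_t$ as $\goal$. Its size is $O(N^2\log N)$. The \emph{choice rules} in the first line allow any assignment of ranks. In a supported model, $r_v$ holds iff some path from $s$ to~$v$ has increasing ranks.

The graphs $G^{sp}$ of programs (\ref{unfold}) and (\ref{rank}) are acyclic, and both programs describe connectivity in all three senses.

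These examples belong to the following class. A program is \emph{positive with $k$ guesses} if there is a set of $k$ \emph{guessed} atoms, different from $\goal$ and from the input atoms, such that
\begin{itemize}
\item every guessed atom $x$ is the head of exactly one rule, namely $\neg\neg x\rar x$;
\item no input atom is a head, and $\goal$ is not an input atom;
\item in the body of every rule, all occurrences of the atoms that are not guessed are positive.
\end{itemize}
Thus $k=0$ for (\ref{std}) and~(\ref{unfold}), and $k=O(N\log N)$ for~(\ref{rank}). The last condition does not require strict positivity. It allows the bodies $\neg\neg p$ and, for a guessed~$x$, $(p\rar x)\rar x$. Neither of them creates an edge to~$p$ in $G^{sp}$. It also allows any number of additional choice rules, which are not counted in~$k$ as long as their heads occur in bodies only positively.

\section{Is There a Third Way?}

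\subsection{Programs with Few Guesses}\label{ssec:prog}

\begin{theorem}\label{th1}
For every $\varepsilon\in(0,1)$ and all sufficiently large $N$, if a program is positive with $k$ guesses and describes connectivity by its pointwise stable models, or by its supported models, then its size is greater than $N^{3-\varepsilon}$ or $k>N^{1-\varepsilon}$.
\end{theorem}

Programs (\ref{unfold}) and (\ref{rank}) show that the exponents 3 and 1 are both optimal. Program~(\ref{std}) shows that there is no such bound for stable models in general. But the bound does apply to them whenever they coincide with pointwise stable models:

\begin{corollary}
For every $\varepsilon\in(0,1)$ and all sufficiently large $N$ the following holds. Let $T$ be positive with $k$ guesses and describe connectivity by its stable models. If, for every graph~$X$, all pointwise stable models of $T\cup X$ are stable, then the size of $T$ is greater than $N^{3-\varepsilon}$ or $k>N^{1-\varepsilon}$.
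\end{corollary}

The additional assumption is satisfied if $G^{sp}(T)$ is acyclic. More generally, it is satisfied if all supported models of $T\cup X$ are stable, for whatever reason. So the corollary also covers dependency graphs that vary with the input or with the model.

The assumption of positivity cannot be dropped from Theorem~\ref{th1}. Fast matrix multiplication gives Boolean circuits of size $O(N^{2.82})$ for connectivity~\cite{fis71}. Such a circuit, written with one rule per gate, is a tight program without choice rules. It applies negation to atoms that depend on the input.

\subsection{Unit Propagation}\label{ssec:cnf}

An answer set solver does more with program~(\ref{std}) than evaluate it on a given graph. As soon as enough input atoms are known to be false to separate $s$ from~$t$, it finds that $r_t$ is unfounded. If we ask a translation into clauses to reproduce this behavior, even after a round of guessing, then negation no longer helps.

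\emph{Unit propagation} derives a literal from a clause containing it when the complements of all other literals of the clause have been derived. It \emph{refutes} a set of clauses if it derives two complementary literals. For a graph~$X$, let $X^-$ be the set of unit clauses $\neg e$ for all input atoms $e\notin X$. A truth assignment is identified with a set of unit clauses.

\begin{theorem}\label{th2}
For every $\varepsilon\in(0,1)$ and all sufficiently large $N$ the following holds. Let $F$ be a finite set of clauses and $B$ a finite set of atoms such that, for every graph~$X$,
\begin{enumerate}
\item[(a)] if $X$ connects $s$ to $t$ then $F\cup X^-$ is satisfiable;
\item[(b)] if it does not, then unit propagation refutes $F\cup X^-\cup\beta$ for every truth assignment $\beta$ to~$B$.
\end{enumerate}
Then $F$ contains more than $N^{3-\varepsilon}$ occurrences of literals, or $|B|>N^{1-\varepsilon}$.
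\end{theorem}

The set $B$ plays the part of a strong backdoor~\cite{wil03}, common to all graphs that separate $s$ from~$t$. The exponents are again optimal. To see this, clausify the completion of (\ref{unfold}) or~(\ref{rank}), leaving the input atoms undefined and introducing an atom for every subformula, and add the clause $\goal$. In the first case $B$ can be empty. In the second case it can consist of the bits of the ranks.

\subsection{Counting Paths}\label{ssec:count}

A \emph{monotone system} is a finite set of \emph{nodes}, one of which is the \emph{output}. Every node~$g$ is either a \emph{leaf}, labeled by an input atom or by a constant 0 or~1, or an \emph{inner node} with an equation $g=a\land b$ or $g=a\lor b$. The nodes $a,b$ are the \emph{children} of~$g$. Cycles are allowed. A graph~$X$ determines the values of the leaves, and then the equations have a \emph{greatest} solution in $\{0,1\}$. The nodes that have the value~1 in that solution are \emph{true on}~$X$. The system \emph{accepts} $X$ if its output is true on~$X$. It is \emph{sound} if it accepts only graphs that connect $s$ to~$t$.

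An \emph{$n$-path} is an injective function $P:\{1,\dots,n\}\to V$. We identify it with the graph formed by the $n+1$ edges of the walk $s,P(1),\dots,P(n),t$.

\begin{theorem}\label{th3}
For every $\delta\in(0,1)$, all sufficiently large $N$, and every integer $h$ with $1\le h\le N^{1-\delta}$, a sound monotone system with at most $hN^{2-\delta}$ nodes accepts at most a $4^{-h}$ fraction of all $2h$-paths.
\end{theorem}

For comparison, $2h+1$ rounds of unfolding give a sound system with $O(hN^2)$ nodes that accepts all $2h$-paths.

A system without cycles is a monotone circuit. So one special case of the theorem is that the $O(N^3)$ monotone circuits for connectivity (see~\cite{juk14}) are optimal up to a factor $N^{o(1)}$. Theorems \ref{th1} and~\ref{th2} need more than this in two respects. Cycles are needed to represent recursion that $G^{sp}$ does not see, and the exponentially small fraction is needed to withstand guessing. The choice of the greatest solution is essential. Under the least solution, as in the cyclic circuits of~\cite{cav25}, program~(\ref{std}) is a correct system with $O(N^2)$ nodes.

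\section{Proofs of Theorems}\label{sec:proofs}

We begin with Theorem~\ref{th3}. Its proof borrows four ideas. Nodes are approximated by families closed under sunflowers, as in the method of Razborov~\cite{raz85} and of Alon and Boppana~\cite{alo87}. Paths are played against 2-colorings, as in~\cite{kar90}. A large set of paths is made to look random by fixing a few positions, as in~\cite{goo16}. Finally, a set is shown to be small by reconstructing its members from little information, as in compression arguments against advice~\cite{gen00}. The main new step is the reconstruction procedure in Lemma~\ref{lem:count}. It uses the approximations made for one part of a path to rule out nodes as candidates for handling later parts.

Fix $\delta$, $h$, and a sound system with $S\le hN^{2-\delta}$ nodes. Note that $S\le N^3$. Let
\[
\begin{array}{lll}
n=2h, & q=\lceil 10/\delta\rceil, & \rho=\lceil(\log_2N)^2\rceil,\\[2pt]
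K=(2q)^2(4q\rho)^{2q},\quad & m=\lceil N^{2-\delta/2}\rceil,\quad & \gamma=N^{\delta/8}.
\end{array}
\]
Since $q$ is a constant, $K$ is bounded by a power of $\log N$. Hence, for all $N$ above a bound that depends only on~$\delta$,
\begin{equation}\label{par}
256Kn\le N^{1-\delta/2},\qquad mK^2\le (N/\gamma)^2,\qquad 80(K+1)^q\le N^{\delta/2},\qquad \gamma^{1/10}\ge320.
\end{equation}

\subsection{Approximations}

A \emph{coloring} is a partial function from the set of vertices to $\{0,1\}$. In this subsection we fix a coloring $\kappa$ with $\kappa(s)=1$ and $\kappa(t)=0$, and denote by $V'$ the set of vertices that it leaves uncolored. A \emph{cube} is a coloring whose domain is a subset of~$V'$ with at most $2q$ elements. A \emph{sunflower} with the \emph{core}~$\beta$ is a set of $\rho$ cubes that extend the cube~$\beta$ and whose domains intersect pairwise exactly in the domain of~$\beta$. A family of cubes is \emph{closed} if it contains all cubes extending its members, and the cores of all sunflowers formed by its members. Intersections of closed families are closed, so every family has a closure.

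We define closed families $\A^i_g$ for all nodes $g$ and all \emph{times} $i=0,\dots,S$.
\begin{itemize}
\item For a leaf labeled $e_{uv}$, the family $\A^i_g$ consists of the cubes $\alpha$ such that $\alpha\cup\kappa$ colors both $u$ and~$v$ and gives them the same color. This family is closed: those of $u,v$ that belong to~$V'$ are colored by all its members, and hence by the core of any sunflower in it.
\item For a leaf labeled 1 it consists of all cubes, and for a leaf labeled 0 it is empty.
\item For an inner node, $\A^0_g$ consists of all cubes. If $g=a\land b$ then $\A^{i+1}_g=\A^i_a\cap\A^i_b$. If $g=a\lor b$ then $\A^{i+1}_g$ is the closure of $\A^i_a\cup\A^i_b$.
\end{itemize}
By induction, $\A^{i+1}_g\subseteq\A^i_g$.

A coloring, of any size, \emph{matches} a family if it extends one of its members. Let $W_g$ be the union of the domains of all cubes that are minimal in at least one of the families $\A^0_g,\dots,\A^S_g$. Whether a coloring matches $\A^i_g$ depends only on its restriction to~$W_g$.

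\begin{lemma}\label{lem:approx}
For sufficiently large $N$,
\begin{enumerate}
\item[(a)] if $g$ is the output then $\A^S_g$ is empty;
\item[(b)] $|W_g|\le K$ for every node $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y$ be a uniformly random coloring of all of $V'$, and let $X_y$ be the graph of all edges whose ends get the same color in $y\cup\kappa$. This graph does not connect $s$ to~$t$. Its greatest solution can be computed by giving all inner nodes the value~1 at time~0 and then applying all equations simultaneously. The values can only decrease, so they are final at time~$S$. By soundness, the output then has the value~0.

A closure can be built by adding cubes one at a time. Adding an extension of a member does not change which colorings match the family. Call $y$ \emph{exceptional} if, for some sunflower whose core is added in building one of our families, $y$ extends the core but none of the $\rho$ members. Given that $y$ extends the core, it extends the members independently, each with probability at least $2^{-2q}$. There are at most $S^2$ closures and at most $(2N+1)^{2q}$ cubes. So the probability that $y$ is exceptional is at most
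\[
S^2(2N+1)^{2q}(1-2^{-2q})^\rho,
\]
which is less than $2^{-2q}$ for large~$N$.

Let $y$ be unexceptional. Induction on $i$ shows that if $y$ matches $\A^i_g$ then $g$ has the value~1 at time~$i$ on~$X_y$. Hence $y$ does not match the family of the output at time~$S$. But a nonempty family is matched with probability at least $2^{-2q}$.

(b) Let $\mathcal M_j$, for $1\le j\le 2q$, be the set of cubes of size $j$ that are minimal in at least one of the families~$\A^i_g$. Assume that $\mathcal M_j$ contains a sunflower. For each member choose a time at which it is minimal, and let $i$ be the least of these times. Since the families decrease, the whole sunflower is contained in~$\A^i_g$. Then its core belongs to $\A^i_g$ as well. The core is a proper part of every member, which contradicts the minimality of one of them in~$\A^i_g$.

By averaging, some coloring of all of $V'$ extends at least $2^{-j}|\mathcal M_j|$ members of~$\mathcal M_j$. These members have distinct domains. According to the sunflower lemma~\cite{erd60}, among more than $j!\,(\rho-1)^j$ sets of size~$j$ there are $\rho$ sets whose pairwise intersections are all equal. It follows that $|\mathcal M_j|\le 2^jj!\,(\rho-1)^j\le(4q\rho)^{2q}$, and $|W_g|\le\sum_jj|\mathcal M_j|\le K$.
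\end{proof}

\subsection{Blocks}

From now on, ``path'' means ``$n$-path,'' and the numbers $1,\dots,n$ are called \emph{positions}. Fix an injective partial function~$\varphi$ from positions to~$V$. We write $|\varphi|$ for the size of its domain and $\ran\varphi$ for its range. For $c=1,\dots,h$, \emph{block}~$c$ consists of the positions $2c-1$ and~$2c$. It is \emph{free} if $\varphi$ is undefined on both.

For a free block $c$, let $\kappa_c$ give the color 1 to $s$ and to the vertices $\varphi(p)$ with $p<2c-1$, and the color 0 to $t$ and to the vertices $\varphi(p)$ with $p>2c$. The families and sets of the previous subsection for $\kappa=\kappa_c$ are denoted by $\A^i_{g,c}$ and~$W_{g,c}$. A path is \emph{regular} if it is accepted, extends~$\varphi$, and has at most $q$ vertices in each of the sets~$W_{g,c}$.

For a path $P$, a number $j\in\{0,\dots,n\}$, and a set $Y\subseteq V$, let $\chi_j[Y]$ be the coloring that gives the color~1 to $P(1),\dots,P(j)$ and the color~0 to all other elements of~$Y$. Enlarging $Y$ extends this coloring. We write $\chi_j$ for $\chi_j[\ran P]$. The numbers $2c-2$, $2c-1$, $2c$ are the \emph{cuts} of block~$c$. A \emph{wire} is an ordered pair $(a,b)$ of nodes such that $a\land b$ or $b\land a$ is the right-hand side of an equation. There are at most $2S$ wires.

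\begin{lemma}\label{lem:wire}
For every regular path $P$ and every free block $c$ there exist a time $i_c$ and a wire $(a_c,b_c)$ such that
\begin{enumerate}
\item[(a)] for every $i\le i_c$ and every node $g$ true on $P$, there is a cut $j$ of block $c$ such that $\chi_j$ matches~$\A^i_{g,c}$;
\item[(b)] $P(2c-1)$ and $P(2c)$ belong to $W_{a_c,c}$;
\item[(c)] $b_c$ is true on $P$, and at least one of $\chi_{2c-2}$, $\chi_{2c}$ does not match $\A^{i_c}_{b_c,c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R^i(g)$ be the set of cuts $j$ of block $c$ such that $\chi_j$ does not match $\A^i_{g,c}$. If $g=a\lor b$ then clearly $R^{i+1}(g)\subseteq R^i(a)\cap R^i(b)$. If $g=a\land b$ then
\begin{equation}\label{and}
R^{i+1}(g)\subseteq R^i(a)\cup R^i(b).
\end{equation}
Indeed, let $\chi_j$ extend a minimal member of $\A^i_{a,c}$ and a minimal member of~$\A^i_{b,c}$. Since $P$ is regular, each of them colors at most $q$ vertices. So their union is a cube, and it belongs to both families.

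Call $g$ \emph{bad at time $i$} if it is true on $P$ and $R^i(g)$ contains $2c-1$ together with another cut. By Lemma~\ref{lem:approx}(a), the output is bad at time~$S$. No inner node is bad at time~0. A leaf is never bad. Indeed, a true leaf is labeled by~1 or by an edge of~$P$; the three colorings $\chi_j$ agree with $\kappa_c$ on $\ran\varphi$; and the ends of an edge of~$P$ get different colors in $\chi_j\cup\kappa_c$ for at most one~$j$.

Let $i_c+1$ be the first time at which some node $g$ is bad. Then (a) holds. The node $g$ is not a disjunction, because otherwise one of its children would be true on~$P$ and bad at time~$i_c$. So it is a conjunction. Both children are true on~$P$, and neither is bad at time~$i_c$. By~(\ref{and}), they can be named $a_c,b_c$ so that $R^{i_c}(a_c)=\{2c-1\}$ and $R^{i_c}(b_c)$ contains $2c-2$ or~$2c$. This gives~(c).

The family $\A^{i_c}_{a_c,c}$ is matched by $\chi_{2c-2}$ and by $\chi_{2c}$, but not by $\chi_{2c-1}$. The last coloring differs from the first only at $P(2c-1)$, and from the second only at $P(2c)$. This gives~(b).
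\end{proof}

For each regular path and free block, fix $i_c$, $a_c$, $b_c$ as in the lemma. Call the block \emph{left} if $\chi_{2c-2}$ does not match $\A^{i_c}_{b_c,c}$, and \emph{right} otherwise.

\subsection{Reconstructing a Path}

By a \emph{test} we mean a property of sets $Z\subseteq V$ that is preserved under enlarging~$Z$ and depends only on $Z\cap W$, for some set $W$ with at most $K$ elements.

\begin{lemma}\label{lem:chain}
Let $T_1,\dots,T_l$ be tests, and let $Z_1,\dots,Z_l$ be sets with at most $d$ elements each. If every $Z_i$ satisfies $T_1,\dots,T_{i-1}$ but not $T_i$, then $l\le(K+1)^d$.
\end{lemma}

\begin{proof}
We use induction on $d$. If $d=0$ then all the sets are equal, so $l\le1$. Let $d>0$, and let $W$ be the set on which $T_1$ depends. Since $Z_1$ does not satisfy $T_1$, no set disjoint from~$W$ does. So each of $Z_2,\dots,Z_l$ meets~$W$. For $w\in W$, consider the indices $i$ with $w\in Z_i$. The corresponding sets $Z_i\setminus\{w\}$ and tests ``$Z\cup\{w\}$ satisfies $T_i$'' meet the assumptions for $d-1$. Hence $l\le1+K(K+1)^{d-1}\le(K+1)^d$.
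\end{proof}

\begin{lemma}\label{lem:count}
The number of regular paths with at least $h/4$ left blocks is at most
\[
5^h\,N^{n-|\varphi|}\,\gamma^{-h/10}.
\]
The same bound holds for right blocks.
\end{lemma}

\begin{proof}
We describe a randomized procedure, which knows the system and~$\varphi$, and show that it outputs each of the paths in question with probability at least $5^{-h}N^{-(n-|\varphi|)}\gamma^{h/10}$. The bound follows because these probabilities add up to at most~1.

\medskip\noindent\emph{The procedure.}
It maintains a partial function $\tau$ from positions to vertices, initially~$\varphi$, and a sequence of \emph{checkpoints}, initially empty. A checkpoint is a pair $(c',i')$ of a free block and a time. There are stages $c=1,\dots,h$. At the beginning of stage~$c$, the function $\tau$ is defined on all positions up to $2c-2$, and all checkpoints have $c'<c$. So the procedure can form the colorings $\chi_j[Y]$ for $j\le2c-2$, using $\tau$ in place of~$P$.

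A set $Y$ \emph{passes} the checkpoint $(c',i')$ \emph{for a node}~$b$ if $\chi_j[Y]$ matches $\A^{i'}_{b,c'}$ for some cut $j$ of block~$c'$. This property of $Y$ is a test, which depends only on $Y\cap W_{b,c'}$.

If block $c$ is free, call a node $b$ \emph{active at time $i$} when there is a set $Z\subseteq V$ with $|Z|\le q$ such that
\begin{equation}\label{active}
\parbox{0.84\textwidth}{$Z\cup\ran\tau$ passes all current checkpoints for $b$, and $\chi_{2c-2}[Z\cup\ran\tau]$ does not match $\A^i_{b,c}$.}
\end{equation}
Since the families decrease, a node that is active at some time is active at all later times. The first of them is its \emph{activation time}. Sort the wires $(a,b)$ for which $b$ has an activation time by that time, breaking ties in a fixed way. Let $\Lambda$ be the list of the first $m$ of them, or of all of them if there are fewer. If block $c$ is not free, $\Lambda$ is empty.

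After computing $\Lambda$, the procedure picks one of five moves. All choices are uniformly random.
\begin{enumerate}
\item[0.] Do nothing.
\item[1.] Choose $(a,b)\in\Lambda$, choose two vertices in $W_{a,c}$ independently, and assign them to the positions $2c-1$ and~$2c$.
\item[2.] Choose $(a,b)\in\Lambda$, a vertex in $W_{b,c}$ and a position, and assign the vertex to the position.
\item[3.] Choose a node $b$ and repeat the following $q$ times. Find the first checkpoint $(c',i')$ that the current set $\ran\tau$ does not pass for~$b$, choose a vertex in $W_{b,c'}$ and a position, and assign the vertex to the position.
\item[4.] Add the checkpoint $(c,i)$, where $i$ is the activation time of the second node of the last wire in~$\Lambda$.
\end{enumerate}
The procedure aborts if a move cannot be carried out or assigns a position that already has a value. The positions assigned by moves 1--3 are called \emph{predicted}. The stage ends by assigning a random vertex of~$V$ to each position of block~$c$ that is still unassigned. After stage $h$ the procedure outputs~$\tau$.

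\medskip\noindent\emph{Faithful runs.}
Fix a regular path $P$ with at least $h/4$ left blocks. We prescribe a move for each stage, and call a run \emph{faithful} if it makes the prescribed moves and all its assignments agree with~$P$. The prescription will ensure that every checkpoint $(c',i')$ of a faithful run has $i'\le i_{c'}$. By Lemma~\ref{lem:wire}(a), it follows that
\begin{equation}\label{inv}
\ran P\text{ passes all checkpoints for every node that is true on }P.
\end{equation}

Assume that the run has been faithful before stage~$c$. If block $c$ is not left, or if $\tau$ is already defined on one of its positions, prescribe move~0.

Otherwise, start with $Y=\ran\tau$ and enlarge it as follows, for as long as it does not pass some checkpoint for~$b_c$. Take the first such checkpoint $(c',i')$. By (\ref{inv}) and Lemma~\ref{lem:wire}(c), $\ran P$ passes it, so $W_{b_c,c'}$ contains a vertex of $\ran P\setminus Y$. Add that vertex to~$Y$.

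\emph{Case 1:} this can be done $q$ times. Prescribe move~3. Its assignments agree with $P$ with probability at least
\[
S^{-1}(Kn)^{-q}\ \ge\ N^{-3}N^{q(\delta/2-1)}\ \ge\ (\gamma/N)^q,
\]
by (\ref{par}) and because $q\delta\ge10$.

In the remaining cases, the process stops with a set $Y=Z\cup\ran\tau\subseteq\ran P$, where $|Z|<q$, that passes all checkpoints for~$b_c$. The coloring $\chi_{2c-2}$ extends $\chi_{2c-2}[Y]$ and block $c$ is left, so $\chi_{2c-2}[Y]$ does not match $\A^{i_c}_{b_c,c}$. Thus $b_c$ is active at time~$i_c$.

\emph{Case 2:} $(a_c,b_c)\in\Lambda$. Prescribe move~1. By Lemma~\ref{lem:wire}(b) and~(\ref{par}), its assignments agree with $P$ with probability at least $1/(mK^2)\ge(\gamma/N)^2$.

If Case 2 does not apply either, then $\Lambda$ has exactly $m$ wires, and their activation times are at most~$i_c$. Call a wire $(a,b)\in\Lambda$ \emph{clean} if $W_{b,c}$ is disjoint from $\ran P\setminus\ran\tau$.

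\emph{Case 3:} fewer than $m/2$ wires in $\Lambda$ are clean. Prescribe move~2. It assigns a new position in agreement with~$P$ with probability at least $1/(2Kn)\ge\gamma/N$.

\emph{Case 4:} at least $m/2$ wires in $\Lambda$ are clean. Prescribe move~4. The time of the new checkpoint is at most $i_c$, as required.

\medskip\noindent\emph{A faithful run has few checkpoints.}
Let $(c,i)$ be a checkpoint of a faithful run, and let $(a,b)$ be a clean wire at stage~$c$. The node $b$ is active at time~$i$; take $Z$ as in~(\ref{active}). Then $Z\cup\ran P$ passes all earlier checkpoints for~$b$, because it contains $Z\cup\ran\tau$. But it does not pass $(c,i)$. Indeed, $W_{b,c}$ is disjoint from $\ran P\setminus\ran\tau$, and the latter set contains $P(2c-1)$ and~$P(2c)$. So for each of the three cuts $j$ of block~$c$, the coloring $\chi_j[Z\cup\ran P]$ has the same restriction to $W_{b,c}$ as $\chi_{2c-2}[Z\cup\ran\tau]$, and does not match~$\A^i_{b,c}$.

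For a fixed wire $(a,b)$, apply Lemma~\ref{lem:chain} to the checkpoints at whose stages this wire is clean, with the tests ``$Z\cup\ran P$ passes the checkpoint for~$b$.'' We see that there are at most $(K+1)^q$ such checkpoints. Every checkpoint has at least $m/2$ clean wires. By~(\ref{par}), the total number of checkpoints is therefore at most
\[
\frac{2S(K+1)^q}{m/2}\ \le\ 4h(K+1)^qN^{-\delta/2}\ \le\ \frac h{20}.
\]

Let $D$ be the number of predicted positions in a complete faithful run. A left block receives move~0 only if it contains a predicted position, and this happens for at most $D$ blocks. At most $D$ blocks receive one of moves 1--3. Hence $h/4\le2D+h/20$, that is,
\begin{equation}\label{many}
D\ge h/10.
\end{equation}

\medskip\noindent\emph{The probability of producing $P$.}
Consider a run that has been faithful before stage $c$ and has predicted $d$ positions so far. We claim that it goes on to output~$P$ with probability at least
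\[
5^{-(h+1-c)}\,N^{-(n-|\tau|)}\,\gamma^{h/10-d}.
\]
The proof is by downward induction on~$c$. For $c=h+1$ we have $\tau=P$, and the expression is at most~1 by~(\ref{many}). For $c\le h$, the prescribed move is picked with probability~$1/5$. If this move predicts $d'$ positions then, as shown above, it agrees with $P$ with probability at least $(\gamma/N)^{d'}$. Each position filled at the end of the stage agrees with $P$ with probability~$1/N$. Multiplying by the bound for $c+1$, in which $|\tau|$ has grown by the number of positions assigned and $d$ has grown by~$d'$, gives the bound for~$c$.

For $c=1$ the claim is the assertion made at the beginning of the proof.

For right blocks, use the mirror image of this argument. The stages run from $h$ down to~1. The coloring $\chi_j[Y]$ is redefined to give the color~0 to $P(j+1),\dots,P(n)$ and the color~1 to all other elements of~$Y$, which does not change~$\chi_j$. The cut $2c$ takes the place of $2c-2$.
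\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Let $\PP$ be the set of accepted paths; we may assume that it is nonempty. By~(\ref{par}), $n\le N/2$, so the number of all paths is at least $(N/2)^n=4^{-h}N^n$. It is therefore enough to show that $|\PP|\le16^{-h}N^n$.

For a partial function $\varphi$ from positions to $V$, let $\PP_\varphi$ be the set of accepted paths extending it. Choose $\varphi$ to maximize $|\PP_\varphi|\,(N/256)^{|\varphi|}$. Then $\PP_\varphi$ is nonempty, so $\varphi$ is injective. Comparison with the empty function gives
\begin{equation}\label{max}
|\PP|\le|\PP_\varphi|\,(N/256)^{|\varphi|}.
\end{equation}
\emph{Case 1:} $|\varphi|\ge h/2$. Since $|\PP_\varphi|\le N^{n-|\varphi|}$, we get $|\PP|\le256^{-h/2}N^n=16^{-h}N^n$.

\emph{Case 2:} $|\varphi|<h/2$. By the choice of $\varphi$, an assignment to $q$ further positions is extended by at most a $(256/N)^q$ fraction of~$\PP_\varphi$. The sets $W_{g,c}$ are disjoint from $\ran\varphi$. So a path in $\PP_\varphi$ that is not regular assigns vertices of one set $W_{g,c}$ to $q$ further positions. By~(\ref{par}), the fraction of such paths is at most
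\[
Sh\,(Kn)^q(256/N)^q\ \le\ N^4N^{-q\delta/2}\ \le\ 1/2.
\]
More than $h/2$ blocks are free, so every regular path has at least $h/4$ left blocks or at least $h/4$ right blocks. By Lemma~\ref{lem:count} and~(\ref{par}),
\[
|\PP_\varphi|\ \le\ 4\cdot5^h\,N^{n-|\varphi|}\,320^{-h}\ \le\ 16^{-h}N^{n-|\varphi|}.
\]
It remains to apply (\ref{max}).
\end{proof}

\subsection{From Systems to Programs and Clauses}

\begin{lemma}\label{lem:cover}
For every $\varepsilon\in(0,1)$, every constant $C$, and all sufficiently large~$N$, if $2^k$ sound monotone systems with at most $CN^{3-\varepsilon}$ nodes each together accept all graphs that connect $s$ to~$t$, then $k>N^{1-\varepsilon}$.
\end{lemma}

\begin{proof}
Take $\delta=\varepsilon/3$ and $h=\lfloor N^{1-\delta}\rfloor$. For large $N$ we have $CN^{3-\varepsilon}\le hN^{2-\delta}$. Theorem~\ref{th3} gives $2^k4^{-h}\ge1$, so that $k\ge2h>N^{1-\varepsilon}$.
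\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The case of supported models reduces to that of pointwise stable models. Put $\neg\neg$ in front of the body of every rule other than the choice rules for guessed atoms. This preserves the supported models, for every graph, and the polarity of all occurrences. The size grows by at most a constant factor. The graph $G^{sp}$ of the result has no edges, so its supported models are exactly its pointwise stable models.

So let $T$ be positive with $k$ guesses and describe connectivity by its pointwise stable models. For each set $Q$ of guessed atoms we construct a monotone system, of size linear in the size of~$T$, that accepts $X$ iff $T\cup X$ has a pointwise stable model containing $\goal$ whose set of guessed atoms is~$Q$. These $2^k$ systems are sound, and together they accept all graphs that connect $s$ to~$t$. The theorem then follows by Lemma~\ref{lem:cover}.

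The \emph{defined} atoms are $\goal$ and the atoms of $T$ that are neither input atoms nor guessed. For a set $D$ of defined atoms and a defined atom~$A$, let $v_{D,A}$ be the three-valued valuation that gives the value $\half$ to~$A$, the value~1 to the other members of $X\cup Q\cup D$, and the value~0 to all remaining atoms. Let
\[
\Gamma(D)=\{A\text{ defined}\ :\ v_{D,A}(\Body)=1\text{ for some rule }\Body\rar A\text{ of }T\}.
\]
The three-valued connectives are monotone in every argument except for the antecedent of an implication, where they are antitone. Consequently the value of a body cannot decrease when the value of a defined atom is raised. In particular, $\Gamma$ is monotone. Let $D^*$ be its greatest fixed point.

If $I$ is a pointwise stable model of $T\cup X$ whose set of guessed atoms is~$Q$ then, by~(\ref{pw}), $I=X\cup Q\cup D$ for a set $D$ of defined atoms with $D\subseteq\Gamma(D)$. Hence $D\subseteq D^*$.

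On the other hand, $I^*=X\cup Q\cup D^*$ is itself such a model. It satisfies the facts~$X$ and the choice rules. Suppose that it satisfies the body of a rule with a defined head $A\notin D^*$. Raising the value of $A$ from 0 to~$\half$ keeps the value of the body at~1, so $A\in\Gamma(D^*)=D^*$, a contradiction. Thus $I^*$ is a model. It is pointwise stable by~(\ref{pw}): for an atom in $X$ use the fact, for an atom in~$Q$ use the choice rule, and for an atom in~$D^*$ use the equality $D^*=\Gamma(D^*)$.

It remains to express the condition $\goal\in D^*$ by a monotone system. For each rule with a defined head~$A$, each occurrence of a subformula $F$ in its body, and each $\theta\in\{\half,1\}$, represent by a node the condition $v(F)\ge\theta$ if the occurrence is positive, and the condition $v(F)<\theta$ if it is not. Here $v$ stands for $v_{D,A}$. For compound formulas, these conditions are obtained from the conditions for the immediate subformulas by a bounded number of conjunctions and disjunctions. This is clear for $\land$ and~$\lor$. For implications, use
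\[
\begin{array}{lcl}
v(F\rar G)\ge\half&\text{iff}&v(F)<\half\ \text{ or }\ v(G)\ge\half,\\[2pt]
v(F\rar G)\ge1&\text{iff}&v(F)<\theta\ \text{ or }\ v(G)\ge\theta,\ \text{ for both values of }\theta,
\end{array}
\]
and the negations of these equivalences. Occurrences of $\bot$, of guessed atoms, and of $A$ itself are represented by constants. All other occurrences of atoms are positive. An input atom is represented by its leaf, and a defined atom $A'\neq A$ by a node~$g_{A'}$. Finally, $g_A$ is the disjunction of the nodes for $v(\Body)\ge1$ over all rules $\Body\rar A$, and the output is~$g_{\goal}$.

The values of the nodes $g_A$ determine the values of all other nodes in a solution. So the solutions correspond to the fixed points of~$\Gamma$, and the greatest solution corresponds to~$D^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We use the connection between unit propagation and monotone computation observed in~\cite{bes09}, but we keep the cycles. Assume that $F$ has at most $N^{3-\varepsilon}$ occurrences of literals and that $|B|\le N^{1-\varepsilon}$. Fix an assignment $\beta$ to~$B$. For every literal $\lambda$ over the input atoms and the atoms of $F$ and~$B$, introduce a node~$g_\lambda$, meaning that $\lambda$ is \emph{not} derived, with the equation
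\[
g_\lambda\ =\ f_\lambda\ \land\bigwedge_{C\in F,\ \lambda\in C}\ \ \bigvee_{\mu\in C\setminus\{\lambda\}}g_{\overline\mu}.
\]
Here $\overline\mu$ is the complement of $\mu$. The leaf $f_\lambda$ is 0 if $\lambda\in\beta$. Otherwise, it is $e$ if $\lambda$ is $\neg e$ for an input atom~$e$, and it is 1 in all other cases. The output is the conjunction of $g_p\lor g_{\neg p}$ over all the atoms~$p$.

The disjunctions associated with one clause can be computed from the disjunctions over its prefixes and suffixes, with a number of nodes linear in the length of the clause. So the system has $O(N^{3-\varepsilon})$ nodes.

In the greatest solution for a graph~$X$, the literals $\lambda$ with $g_\lambda=0$ form the least set that contains $X^-\cup\beta$ and is closed under unit propagation with~$F$. Thus the system accepts $X$ iff unit propagation does not refute $F\cup X^-\cup\beta$. By~(b), it is sound. If $X$ connects $s$ to~$t$ then $F\cup X^-$ has a model by~(a), and $X$ is accepted by the system for the restriction of that model to~$B$. Lemma~\ref{lem:cover} gives $|B|>N^{1-\varepsilon}$, a contradiction.
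\end{proof}

\section{Conclusion}

Refining the dependency graph enlarges the class of programs whose stable models are captured by completion. For connectivity, and for programs in which only guessed atoms have occurrences in bodies that are not positive, Theorem~\ref{th1} shows how little any such refinement can save. The program has to be nearly as large as the unfolded one, or guess nearly as much as the one with ranks. Theorem~\ref{th2} shows that unrestricted negation does not change this if unit propagation is to detect separating sets of missing edges.

Both theorems hold for directed reachability as well. A sound system for directed graphs becomes a sound system for undirected graphs when the leaves for $(u,v)$ and $(v,u)$ are identified.

Our bounds leave out factors of the form $N^{o(1)}$. In particular, we do not know whether size $N^{3-\varepsilon}$ requires $\Omega(N\log N)$ guesses. The proof of Lemma~\ref{lem:count} does not reach that range, because it needs paths that visit only a small fraction of the vertices.

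\end{document}
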